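# SECOND-ORDER CONE REPRESENTABILITY OF COLOR TOTAL VARIATION AND OTHER SPECTRAL REGULARIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) denoising of a gray image is a second-order cone program (SOCP). Many models for color images, and many second-order models, penalize the singular values or eigenvalues of a matrix at each pixel. In this paper we determine when such penalties can also be expressed with second-order cones. For every closed, convex, orthogonally invariant set of real matrices, we give a formula for the smallest block size in a semidefinite representation. The formula involves only the same number for the diagonal section of the set and an explicit condition on that section. Block size two corresponds to an SOCP. It follows that the Schatten $p$-norm has an exact SOCP representation for every rational $p\in(1,\infty)$ and every matrix size. For planar images with at least three channels, the TV model defined by a semialgebraic invariant norm is an SOCP if and only if the norm is not a multiple of the nuclear or the spectral norm. These two exceptions need block size exactly three. The number of cones per pixel in our formulations is independent of the image size, but we do not estimate it.

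**Key words.** color total variation, second-order cone programming, Schatten norms, spectral convex sets, semidefinite extension degree.

**AMS subject classifications.** 90C22, 90C25, 68U10, 15A60, 14P10.

**1. Introduction.** The model of Rudin, Osher and Fatemi [10] restores an image by minimizing total variation among all images close to the observed one. For an observed $n\times n$ image $f$ with $m$ channels, the discrete problem is

$$\operatorname{val}(f)=\min\Big\{\sum_{1\le i,j\le n}\varphi(\nabla u_{i,j})\ :\ \|u-f\|\le\sigma\Big\},\tag{1.1}$$

where $\nabla u_{i,j}\in\mathbb R^{m\times2}$ is the matrix of forward differences and $\varphi$ is a norm. For $m=1$ and the Euclidean norm, Goldfarb and Yin [5] wrote (1.1) as an SOCP and solved it by an interior-point method with nested dissection. They gave SOCP formulations of several other models, all built from norms of vectors.

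How far does this approach extend? If $m>1$, it is natural to ask that $\varphi$ be unchanged by orthogonal changes of coordinates in the image plane and in color space. Then $\varphi$ is a function of the singular values. Besides the Frobenius norm, the choices in use include the spectral norm [6], and the nuclear and other Schatten norms [8]. Second-order models apply such norms to the Hessian [9]. We are thus led to a basic question of conic modeling: which convex functions of eigenvalues or singular values are SOCP representable?

Ben-Tal and Nemirovski [2] showed that semidefinite representability passes from a symmetric function to the associated matrix function. Their construction uses blocks at least as large as the matrix. The same transfer fails for SOCPs, since Fawzi [3] proved that the cone of $3\times3$ positive semidefinite matrices is not SOCP representable. Averkov [1] then showed that the $d\times d$ cone needs blocks of size $d$. On the positive side, Scheiderer proved SOCP representability for closed convex semialgebraic subsets of the plane [11], and for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [12]. The latter theorem does not cover Schatten balls with $p\ne2$. At matrices of rank one, their boundary either has a vanishing curvature or is not twice differentiable.

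We identify here the only obstruction to the transfer, for every block size. It occurs when a point and a nearly tight valid inequality have their dominant gaps at opposite ends of a run of consecutive eigenvalues or singular values. Theorem 3.2 states that the block size of an invariant convex set is determined by these runs and by the block size of its diagonal section. For the Schatten $p$-norms with rational $1<p<\infty$ there are no such runs. Among invariant norms on $\mathbb R^{m\times2}$, they occur only for multiples of the nuclear and spectral norms.

We work with factorizations of slack functions, following Gouveia, Parrilo and Thomas [7]. Our lower bound is a reduction to Averkov's Ramsey argument. Our upper bound borrows two local devices from Scheiderer: Lemma 2.3(a), and the expansion of a positive definite form in fixed squares with positive coefficients. The new step is to split the slack function according to spectral gaps, and to show that terms which need large blocks by themselves can be absorbed by other terms.

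Section 2 fixes notation and derives this splitting. Section 3 states and proves the main theorem, except for one lemma that is proved in the Appendix. Section 4 treats problem (1.1), including formulations that couple pixels in an arbitrary way. Section 5 treats Schatten norms and other models.

**2. Notation and Preliminaries.** We write $\mathbb S^q$ for the real symmetric $q\times q$ matrices, $\mathbb S^q_+$ for the positive semidefinite ones, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$.

Definition 2.1. *The order $\operatorname{ord}K$ of a convex set $K$ is the least integer $q\ge2$ for which*

$$K=\{x:\ A_1(Z_1)+\dots+A_r(Z_r)+Bx=c\ \text{ for some }Z_1,\dots,Z_r\in\mathbb S^q_+\}\tag{2.1}$$

*with some $r$, some linear maps $A_\nu,B$ and some vector $c$. It is $\infty$ if there is no such $q$. The order of a convex function is the order of its epigraph.*

This is the semidefinite extension degree of [1], rounded up to 2. A set is SOCP representable exactly when its order is 2 [11, Example 1.5].

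A *valid inequality* for $K$ is an affine function that is nonnegative on $K$. The order is not increased by affine images and preimages, finite products and intersections, closure, conic hull, polarity, or passage to the cone of valid inequalities [11, Lemma 1.4, Proposition 1.6, Corollary 1.9]. In particular, a norm, its unit ball and its dual norm have the same order. We also use Scheiderer's theorem that every closed convex semialgebraic subset of $\mathbb R^2$ has order 2 [11, Theorem 0.1].

A *kernel* is a real function on a product of two sets. For $q\ge1$, let $\mathcal C_q$ be the class of kernels

$$\kappa(\alpha,\beta)=\sum_{\nu=1}^r\langle A_\nu(\alpha),B_\nu(\beta)\rangle,\qquad A_\nu(\alpha),B_\nu(\beta)\in\mathbb S^q_+,\tag{2.2}$$

where $r$ is finite and the maps $A_\nu,B_\nu$ are arbitrary. The classes increase with $q$. Each is closed under sums, transposition, and multiplication by members of $\mathcal C_1$.

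A kernel has *rank* at most $q$ if it equals $\langle F(\alpha),F'(\beta)\rangle$ for maps $F,F'$ into $\mathbb R^q$. Its square $\langle FF^\top,F'F'^\top\rangle$ then lies in $\mathcal C_q$.

Membership in $\mathcal C_q$ can be checked piecewise. Suppose that both sets are covered by finitely many pieces, and that $\kappa\in\mathcal C_q$ on every product of two pieces. Then $\kappa\in\mathcal C_q$, as one sees by making the pieces disjoint and extending the factors by zero.

Lemma 2.2 ([7, 11]). *Let $q\ge2$. A nonempty closed convex set $K$ has order at most $q$ if and only if its slack kernel $(x,\ell)\mapsto\ell(x)$, with $x\in K$ and $\ell$ a valid inequality, lies in $\mathcal C_q$.*

*Proof.* Necessity is [11, Remark 2.12]. Conversely, suppose the slack kernel has the form (2.2). The equations $\ell(x)=\sum_\nu\langle Z_\nu,B_\nu(\ell)\rangle$, one for each $\ell$, define an affine subspace of pairs $(x,Z)$. Every $x\in K$ satisfies them with $Z_\nu=A_\nu(x)$. If $x$ satisfies them with all $Z_\nu\succeq0$, then it satisfies every valid inequality, so $x\in K$. ∎

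Lemma 2.3. *Let $\kappa$ be a kernel on a product of two compact metric spaces.*

*(a) If $\kappa=\langle F(\alpha),F'(\beta)\rangle$ for continuous maps $F,F'$ into $\mathbb R^N$, and $\kappa(\alpha_0,\beta_0)>0$, then $\kappa\in\mathcal C_1$ on a product neighborhood of $(\alpha_0,\beta_0)$.*

*(b) If every point has a product neighborhood on which $\kappa\in\mathcal C_q$, then $\kappa\in\mathcal C_q$.*

*Proof.* Part (a) is a form of [11, Proposition 3.5]. Choose a basis whose positive cone contains $F(\alpha_0)$ in its interior, and is so narrow that $F'(\beta_0)$ is positive on each basis vector. Near $(\alpha_0,\beta_0)$, the coordinates of $F$ in this basis and those of $F'$ in the dual basis are positive. For (b), use a Lebesgue number of the cover to divide both spaces into finitely many sufficiently small pieces. ∎

We consider two spaces $V$ of matrices, each with a compact group $G$ acting on it.

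- **Symmetric case.** $V=\mathbb S^d$, $G=O(d)$ and $g\cdot X=gXg^\top$. We put $\mathcal I=\{1,\dots,d-1\}$, and call $x\in\mathbb R^d$ *ordered* if $x_1\ge\dots\ge x_d$.
- **Rectangular case.** $V=\mathbb R^{m\times d}$ with $m\ge d$, $G=O(m)\times O(d)$ and $(U,W)\cdot X=UXW^\top$. We put $\mathcal I=\{1,\dots,d\}$ and $x_{d+1}=0$, and call $x$ *ordered* if $x_1\ge\dots\ge x_d\ge0$.

Every $X\in V$ equals $g\cdot\operatorname{Diag}x$ for some $g\in G$ and a unique ordered vector $x=\lambda(X)$. This is the vector of eigenvalues or of singular values.

Let $K\subset V\times\mathbb R^e$ be nonempty, closed, convex and invariant under $G$. The group acts trivially on the factor $\mathbb R^e$, $e\ge0$, which is included to cover epigraphs. The *diagonal section* of $K$ is

$$K_0=\{(x,t)\in\mathbb R^d\times\mathbb R^e:\ (\operatorname{Diag}x,t)\in K\}.$$

Let $\mathcal X$ be the set of points $(x,t)\in K_0$ with $x$ ordered. Let $\mathcal Y$ be the set of triples $(y,z,c)$, with $y$ ordered, for which $c-\langle y,x\rangle-\langle z,t\rangle$ is a valid inequality for $K_0$. On $\mathcal X\times\mathcal Y$ we use the nonnegative quantities

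$$s=c-\langle y,x\rangle-\langle z,t\rangle,\qquad a_i=x_i-x_{i+1},\qquad b_i=y_i-y_{i+1}\qquad(i\in\mathcal I).\tag{2.3}$$

Let $E_i\in V$ be the diagonal matrix whose first $i$ diagonal entries are 1 and whose other entries are 0. For $i,j\in\mathcal I$ define a kernel on $G\times G$ by

$$\delta_{ij}(g,h)=\min(i,j)-\langle g\cdot E_i,\,h\cdot E_j\rangle .$$

Then $\delta_{ij}(g,h)=\delta_{ji}(h,g)$, and

$$\delta_{ij}(g,h)=\langle P_i(g),Q_j(h)\rangle\qquad(i\le j)\tag{2.4}$$

for the following matrices. In the symmetric case, $P_i(g)=g\cdot E_i$ and $Q_j(h)=I-h\cdot E_j$. In the rectangular case, if $g=(U,W)$ has columns $u_k$ and $w_k$,

$$P_i(g)=\frac12\sum_{k\le i}\begin{pmatrix}u_k\\w_k\end{pmatrix}\begin{pmatrix}u_k\\w_k\end{pmatrix}^{\!\top},\qquad Q_j(h)=I-\begin{pmatrix}0&h\cdot E_j\\(h\cdot E_j)^\top&0\end{pmatrix}.$$

In both cases $P_i(g)$ is an orthogonal projection of rank $i$, whose range increases with $i$. The matrix $Q_j(h)$ is positive semidefinite, and its null space is the range of $P_j(h)$. In particular, all $\delta_{ij}$ are nonnegative.

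We have $\operatorname{Diag}x=\sum_{i\in\mathcal I}a_iE_i$, up to the invariant term $x_dI$ in the symmetric case. Therefore

$$S\ \stackrel{\rm def}{=}\ c-\langle h\cdot\operatorname{Diag}y,\ g\cdot\operatorname{Diag}x\rangle-\langle z,t\rangle\ =\ s+\sum_{i,j\in\mathcal I}a_ib_j\,\delta_{ij}(g,h).\tag{2.5}$$

Since $S\ge0$, every triple $(h\cdot\operatorname{Diag}y,z,c)$ with $(y,z,c)\in\mathcal Y$ gives a valid inequality for $K$. By invariance, all valid inequalities arise in this way. Thus $S$, viewed as a kernel on $(\mathcal X\times G)\times(\mathcal Y\times G)$, is the slack kernel of $K$ with repeated rows and columns. By Lemma 2.2, $\operatorname{ord}K\le q$ if and only if $S\in\mathcal C_q$.

**3. Conic Formulations of Invariant Sets.**

**3.1. The Criterion.** For $i,j\in\mathcal I$, in either order, let $[i,j]$ be the set of integers between $i$ and $j$, both included.

Definition 3.1. *An ordered pair $(i,j)$ of distinct elements of $\mathcal I$ is critical if, for every $\eta>0$, there is an element of $\mathcal X\times\mathcal Y$ at which $a_ib_j>0$,*

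$$a_k\le\eta a_i\quad(k\in[i,j],\ k\ne i),\qquad b_k\le\eta b_j\quad(k\in[i,j],\ k\ne j),\tag{3.1}$$

*and $s\le\eta\,a_ib_j$. The size of a pair of distinct indices is*

$$\rho(i,j)=\begin{cases}|i-j|+1&\text{in the rectangular case with }m=d=\max(i,j),\\ |i-j|+2&\text{otherwise.}\end{cases}$$

Criticality is a property of $K_0$ alone. For example, if $K=\mathbb S^d_+$ with $d\ge3$, the choice $x=(1,0,\dots,0)$, $y=(0,\dots,0,-1)$, $c=0$ shows that $(1,d-1)$ is critical. This pair has size $d$.

THEOREM 3.2. *Let $K\subset V\times\mathbb R^e$ be nonempty, closed, convex and invariant, in the symmetric or the rectangular case. Then*

$$\operatorname{ord}K=\max\Big(\{\operatorname{ord}K_0\}\cup\{\rho(i,j):(i,j)\text{ is critical}\}\Big).\tag{3.2}$$

*In particular, $K$ is SOCP representable if and only if $K_0$ is SOCP representable and no pair of size at least three is critical.*

**3.2. Construction of the Representation.** The kernel $\delta_{ij}$ needs large blocks when $i$ and $j$ are far apart. The next lemma shows that adding an arbitrarily small multiple of a kernel with closer indices removes this need. It is proved in the Appendix. We set $\rho(k,k)=2$.

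Lemma 3.3. *Let $i\le k\le l\le j$ or $i\ge k\ge l\ge j$ in $\mathcal I$, and let $\varepsilon>0$. Then $\delta_{ij}+\varepsilon\delta_{kl}\in\mathcal C_{\rho(k,l)}$. In particular, $\delta_{kl}\in\mathcal C_{\rho(k,l)}$.*

Let $q$ be the right side of (3.2), which we may assume to be finite. We show that $S\in\mathcal C_q$.

No pair of size greater than $q$ is critical. Hence there is one $\eta\in(0,1)$ such that, for every such pair $(i,j)$,

$$\text{the inequalities (3.1) imply }\ s\ge\eta\,a_ib_j.\tag{3.3}$$

For each ordered pair of distinct indices $(k',k)$, select one of the two inequalities $a_{k'}\le\eta a_k$ and $a_{k'}\ge\eta a_k$. Each selection defines a piece of $\mathcal X$, and these finitely many pieces cover $\mathcal X$. Every piece is the intersection of $K_0$ with a polyhedron, so it is closed, convex and of order at most $q$. Cover $\mathcal Y$ in the same way, using the $b_k$. It suffices to treat one nonempty piece $\mathcal X'$ and one nonempty piece $\mathcal Y'$.

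To each $(i,j)\in\mathcal I^2$ we assign a pair $\pi(i,j)$. Start with $(k,l)=(i,j)$, and apply the following moves, in some fixed manner, for as long as possible.

- If $a_{k'}\ge\eta a_k$ was selected for some $k'\in[k,l]\setminus\{k\}$, replace $k$ by $k'$.
- If $b_{l'}\ge\eta b_l$ was selected for some $l'\in[k,l]\setminus\{l\}$, replace $l$ by $l'$.

Each move shortens the interval, so there are fewer than $d$ moves. The final pair $(k,l)=\pi(i,j)$ is placed as in Lemma 3.3, and $\pi(k,l)=(k,l)$. With $C=\eta^{-d}$,

$$a_i\le Ca_k\ \text{ on }\mathcal X',\qquad b_j\le Cb_l\ \text{ on }\mathcal Y'.$$

It follows that

$$C^2a_kb_l-a_ib_j=(Ca_k-a_i)\,Cb_l+a_i\,(Cb_l-b_j)\in\mathcal C_1.\tag{3.4}$$

Let $\mathcal A$ be the set of $(i,j)$ with $\rho(\pi(i,j))\le q$, and let $\mathcal B$ be its complement. Let $\mathcal T=\pi(\mathcal A)$, a subset of $\mathcal A$. If $(i,j)\in\mathcal B$, then no move applies to $\pi(i,j)$, so this pair satisfies (3.1) throughout $\mathcal X'\times\mathcal Y'$. By (3.3),

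$$a_ib_j\le C^2\eta^{-1}s\qquad((i,j)\in\mathcal B).\tag{3.5}$$

Put $\varepsilon=\eta/(d^2C^2)$ and rearrange (2.5) as

$$\begin{aligned}S={}&\sum_{(i,j)\in\mathcal A\setminus\mathcal T}a_ib_j\big(\delta_{ij}+\varepsilon\delta_{\pi(i,j)}\big)+\sum_{(i,j)\in\mathcal B}a_ib_j(\delta_{ij}+\varepsilon)\\&+\sum_{(k,l)\in\mathcal T}\Big(a_kb_l-\varepsilon\sum_{\substack{(i,j)\in\mathcal A\setminus\mathcal T\\ \pi(i,j)=(k,l)}}a_ib_j\Big)\delta_{kl}+\Big(s-\varepsilon\sum_{(i,j)\in\mathcal B}a_ib_j\Big).\end{aligned}$$

We check the four parts in turn.

1. The first lies in $\mathcal C_q$ by Lemma 3.3.
2. The second lies in $\mathcal C_1$ by Lemma 2.3, because $\delta_{ij}+\varepsilon$ is positive everywhere.
3. In the third, $\delta_{kl}\in\mathcal C_q$. Its coefficient lies in $\mathcal C_1$ by (3.4), because the inner sum has at most $d^2$ terms and $\varepsilon d^2C^2\le1$.
4. For each fixed element of $\mathcal Y'$, the fourth is an affine function of $(x,t)$, and it is nonnegative on $\mathcal X'$ by (3.5). It is therefore a valid inequality for $\mathcal X'$. Lemma 2.2, applied to $\mathcal X'$, puts this part in $\mathcal C_q$.

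Hence $\operatorname{ord}K\le q$.

**3.3. The Lower Bound.** Call a kernel a *$(q,r)$-kernel* if each of its finite submatrices has a factorization (2.2) with $r$ blocks of size $q$. This property is preserved by restriction, transposition, and positive scaling of rows and columns. Part (a) of the next lemma is standard, and part (b) is Averkov's argument [1].

Lemma 3.4. *(a) A pointwise limit of $(q,r)$-kernels is a $(q,r)$-kernel.*

*(b) Let $p\ge q$. The kernel $(\langle\xi,w\rangle+\tau)^2$, with rows $\xi\in\mathbb R^p$ and columns $(w,\tau)\in\mathbb R^p\times\mathbb R$, $\|w\|=1$, is not a $(q,r)$-kernel for any $r$. Neither is the kernel $\langle v,v'\rangle^2$ on pairs of unit vectors in $\mathbb R^{p+1}$.*

*Proof.* (a) Consider a factorization of a finite matrix. After a congruence, and its inverse transpose on the other factor, $\Pi_\nu=\sum_\alpha A_\nu(\alpha)$ is an orthogonal projection. Replace $B_\nu$ by $\Pi_\nu B_\nu\Pi_\nu$. Then $A_\nu(\alpha)\preceq I$ and $\operatorname{tr}B_\nu(\beta)\le\sum_\alpha\kappa(\alpha,\beta)$. Along a convergent sequence of matrices the factors are thus bounded, and a subsequence converges.

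(b) Take $N$ points $\xi_1,\dots,\xi_N$ in general position in $\mathbb R^p$. For each set $T$ of $p$ indices, take a column that defines the hyperplane through the corresponding points. The resulting matrix $\kappa(k,T)$ vanishes exactly when $k\in T$. Suppose it has a factorization (2.2), and put

$$L_\nu(T)=\sum_{k\in T}\operatorname{range}A_\nu(k)\subset\mathbb R^q.$$

Color $T$ by the list of dimensions of these $r$ spaces. For large $N$, Ramsey's theorem gives a set $T^*$ of $p+1$ indices whose $p$-subsets all have the same color.

Since $\dim L_\nu(T^*)\le q\le p$, some $p$-subset spans $L_\nu(T^*)$. By equality of the colors, every $p$-subset $T\subset T^*$ does. The matrix $B_\nu(T)$ annihilates $L_\nu(T)$, and hence $L_\nu(T^*)$. This holds for all $\nu$, so $\kappa(k,T)=0$ for the index $k\in T^*\setminus T$, a contradiction.

The last assertion follows by normalizing the vectors $(\xi,1)$ and $(w,\tau)$. ∎

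Now let $q=\operatorname{ord}K$ be finite, so that $S$ is a $(q,r)$-kernel for some $r$. Since $K_0$ is a section of $K$, we have $\operatorname{ord}K_0\le q$. Let $(i,j)$ be critical. We must show that $\rho(i,j)\le q$. We take $i<j$; for $i>j$ the same argument produces the transposed kernels.

Define a subgroup $H\subset G$ as follows. If $j<d$, it acts by one orthogonal matrix on both the rows and the columns numbered $i,\dots,j+1$. If $j=d$, it acts by independent orthogonal matrices on rows $i,\dots,m$ and on columns $i,\dots,d$.

The group $H$ fixes $E_k$ for $k\notin[i,j]$. Hence $\delta_{kl}$ vanishes on $H\times H$ unless $k,l\in[i,j]$. Insert the elements given by Definition 3.1 in (2.5). On $H\times H$ we obtain

$$S/(a_ib_j)=\delta_{ij}+O(\eta).$$

By Lemma 3.4(a), the restriction of $\delta_{ij}$ to $H\times H$ is a $(q,r)$-kernel.

If $j<d$, then $g\cdot E_i=E_{i-1}+vv^\top$ and $h\cdot E_j=E_{j+1}-v'v'^\top$. Here $v,v'$ are arbitrary unit vectors in the $j-i+2$ coordinates on which $H$ acts. Thus $\delta_{ij}=\langle v,v'\rangle^2$, and Lemma 3.4(b) gives $j-i+2\le q$.

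If $j=d$, put $p=d-i+1$. In the block on which $H$ acts, $g\cdot E_i$ is $vw^\top$ for arbitrary unit vectors $v\in\mathbb R^{m-i+1}$ and $w\in\mathbb R^p$. The matrix $h\cdot E_d$ is there an arbitrary matrix $Y$ with $p$ orthonormal columns. Thus

$$\delta_{id}=1-\langle v,Yw\rangle=\tfrac12\|Yw-v\|^2 .$$

When $m=d$, take $v=w$ and $Y=I-2v'v'^\top$. This gives $2\langle w,v'\rangle^2$, so $p\le q$. When $m>d$, take

$$Y=\begin{pmatrix}I\\ \theta\xi^\top\end{pmatrix}(I+\theta^2\xi\xi^\top)^{-1/2},\qquad v=(1+\theta^2\tau^2)^{-1/2}\begin{pmatrix}w\\-\theta\tau\end{pmatrix},$$

with zero rows appended if necessary. As $\theta\to0$, the kernel $2\delta_{id}/\theta^2$ tends to $(\langle\xi,w\rangle+\tau)^2$. Lemma 3.4 gives $p+1\le q$.

In all three cases $\rho(i,j)\le q$. This completes the proof of Theorem 3.2. ∎

**4. Color Total Variation.**

**4.1. The Norm at One Pixel.** The nuclear norm is $\sum_k\lambda_k(X)$, and the spectral norm is $\lambda_1(X)$. A norm of finite order is semialgebraic, by (2.1) and the Tarski–Seidenberg theorem. The next result therefore classifies all invariant norms on $\mathbb R^{m\times2}$, $m\ge3$.

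THEOREM 4.1. *Let $m\ge3$, and let $\varphi$ be a semialgebraic, orthogonally invariant norm on $\mathbb R^{m\times2}$. If $\varphi$ is a multiple of the nuclear or the spectral norm, its order is 3. Otherwise it is SOCP representable.*

*Proof.* Let $K$ be the unit ball, let $\gamma(x)=\varphi(\operatorname{Diag}x)$, and let $\gamma^*$ be the dual norm on $\mathbb R^2$. The planar set $K_0$ has order 2 by Scheiderer's theorem. The only pairs are $(1,2)$ and $(2,1)$, and both have size 3. On $\mathcal X\times\mathcal Y$ we have $\gamma(x)\le1$ and $c\ge\gamma^*(y)$, so

$$s\ge\gamma(x)\gamma^*(y)-\langle x,y\rangle.\tag{4.1}$$

Suppose $(1,2)$ is critical. As $\eta\to0$, we have $x/a_1\to(1,0)$ and $y/b_2\to(1,1)$. Dividing (4.1) by $a_1b_2$ gives $\gamma(1,0)\gamma^*(1,1)\le1$. Scale $\gamma$ so that $\gamma(1,0)=1$. Since $\gamma$ is invariant under sign changes, $\gamma^*(1,1)\le1$ means that $|x_1|+|x_2|\le\gamma(x)$ for all $x$. The triangle inequality gives the reverse bound, so $\varphi$ is the nuclear norm.

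Conversely, for the nuclear norm the choice $x=(1,0)$, $y=(1,1)$, $c=1$ shows that $(1,2)$ is critical.

Exchanging $\gamma$ and $\gamma^*$ shows that $(2,1)$ is critical exactly for multiples of the spectral norm. Now apply Theorem 3.2. ∎

For example, $\lambda_1+\theta\lambda_2$ is SOCP representable for every $0<\theta<1$, but not for $\theta=0$ or $\theta=1$.

**4.2. The Whole Image.** The example shows that a sum of two norms can have smaller order than either term. Since the matrices $\nabla u_{i,j}$ are linearly dependent, a formulation of (1.1) that couples pixels might likewise avoid the obstruction. We show that it cannot.

As in [5], the columns of $\nabla u_{i,j}$ are $u_{i+1,j}-u_{i,j}$ and $u_{i,j+1}-u_{i,j}$, and a difference that leaves the image is zero.

THEOREM 4.2. *Let $\varphi$ be a norm on $\mathbb R^{m\times2}$, and fix $n\ge2$ and $\sigma\ge0$. The optimal value of (1.1), as a function of $f$, has the same order as $\varphi$.*

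*Proof.* The inequality $\operatorname{ord}(\operatorname{val})\le\operatorname{ord}\varphi$ follows from the rules in section 2.

For the converse, let $TV(u)$ be the objective of (1.1), and let

$$D=\{p:\ \langle p,u\rangle\le TV(u)\text{ for all }u\}.$$

The function $TV$ is homogeneous and differs from $\operatorname{val}$ by a bounded amount. Hence $p\in D$ if and only if $\operatorname{val}(f)\ge\langle p,f\rangle-c$ for some $c$ and all $f$. So $D$ is a projection of a section of the cone of valid inequalities for the epigraph of $\operatorname{val}$. Consequently $\operatorname{ord}D\le\operatorname{ord}(\operatorname{val})$.

Let $Z$ be the space of images with $\nabla u_{1,1}=0$. For $(i,j)\ne(1,1)$, the map $u\mapsto\nabla u_{i,j}$ involves at most one of the pixels $(1,1),(2,1),(1,2)$. It therefore has the same range on $Z$ as on the space of all images. The restriction of $\varphi$ to that range is differentiable almost everywhere. Thus there is $u^0\in Z$ at which every term of $TV$, except the one at $(1,1)$, is differentiable.

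Let $B^*$ be the unit ball of the dual norm of $\varphi$. The sum rule for subdifferentials gives

$$\{p\in D:\langle p,u^0\rangle=TV(u^0)\}=\partial\,TV(u^0)=p^0+\nabla_{1,1}^\top B^*$$

for some $p^0$. The map $\nabla_{1,1}^\top$ is injective, so $\operatorname{ord}\varphi=\operatorname{ord}B^*\le\operatorname{ord}D$. ∎

By an *SOCP formulation* of (1.1) we mean an SOCP with optimal value $\operatorname{val}(f)$ for all $f$, of one of two kinds. It is either a minimization problem in which $f$ enters the right-hand side affinely, or a maximization problem in which $f$ enters the objective affinely. In the first case the epigraph of $\operatorname{val}$ is the closure of a set of order 2. In the second it is an affine preimage of the cone of valid inequalities for the feasible set. In both cases $\operatorname{val}$ has order 2.

COROLLARY 4.3. *Let $m\ge3$, $n\ge2$ and $\sigma\ge0$, and let $\varphi$ be a semialgebraic, orthogonally invariant norm. Problem (1.1) has an SOCP formulation if and only if $\varphi$ is not a multiple of the nuclear or the spectral norm.*

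When a formulation exists, there is one with the structure exploited in [5]. Put $u=f-v$, constrain $v$ by one large cone, and use one copy of a fixed representation (2.1) of the epigraph of $\varphi$ at each pixel. This gives $O(n^2)$ small cones and equations. Two equations share a variable only if their pixels differ by at most one in each coordinate. A row or a column of pixels is therefore a separator.

Nested dissection [4] then factors the sparse part of each interior-point system in $O(n^3)$ operations and $O(n^2\log n)$ storage. The large cone contributes a low-rank update. The constants depend on $m$ and $\varphi$. They come from a compactness argument, and we make no claim about practical running times.

**5. Other Restoration Models.** Many regularizers have the separable form

$$\Psi(X)=\sum_{k=1}^d\psi(\lambda_k(X)),\tag{5.1}$$

where $\psi:\mathbb R\to\mathbb R$ is convex, and is also even in the rectangular case. It is classical that $\Psi$ is then convex. Call $\psi$ *balanced* if it is differentiable and there is $M$ such that, for all $x$ and all $\theta>0$, each of the increments

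$$\psi'(x+\theta)-\psi'(x),\qquad\psi'(x)-\psi'(x-\theta)$$

is at most $M$ times the other. For nonaffine $\psi$, this is the usual condition that $\psi'$ be quasisymmetric.

THEOREM 5.1. *Let $\psi$ be as above and semialgebraic. If $\psi$ is balanced, then $\Psi$ is SOCP representable, in both cases and for every matrix size. If $\psi$ is not balanced, then in the symmetric case with $d\ge3$ the order of $\Psi$ is exactly $d$.*

*Proof.* Let $K$ be the epigraph of $\Psi$. The epigraph of $\psi$ is planar, so $\operatorname{ord}K_0=2$.

Suppose that $\psi$ is balanced and that $(i,j)$ is critical, with $i<j$. Take an element as in Definition 3.1, with $\eta$ small. Since $y\ne0$, validity forces $z<0$, and we scale so that $z=-1$. With $\psi^*$ the convex conjugate,

$$\sum_k\big(\psi(x_k)+\psi^*(y_k)-x_ky_k\big)\le s\le\eta a_ib_j.$$

Each summand is nonnegative, so

$$\psi(\xi)\ge\psi(x_k)+y_k(\xi-x_k)-\eta a_ib_j\qquad\text{for all }\xi\in\mathbb R.\tag{5.2}$$

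In the rectangular case this also holds for $k=d+1$, because $\psi$ is even. Define

$$\chi(\tau)=\frac{\psi(x_{i+1}+a_i\tau)-\psi(x_{i+1})-y_{i+1}a_i\tau}{a_ib_j}.$$

This function is convex, is balanced with the same $M$, and vanishes at 0. Apply (5.2) for $k=i+1$, $i$ and $j+1$. We get $\chi(\tau)\ge\chi(\tau_0)+\mu(\tau-\tau_0)-\eta$ for all $\tau$, for three pairs $(\tau_0,\mu)$ that satisfy, respectively,

$$\tau_0=\mu=0;\qquad\tau_0=1,\ \ 0\le\mu\le\eta;\qquad-d\eta\le\tau_0\le0,\ \ \mu\le-1.$$

The first gives $\chi\ge-\eta$, and the second gives $\chi(1)\le2\eta$. By convexity, $|\chi'|\le12\eta$ on $[\frac14,\frac34]$. The third gives $\chi(-\frac14)\ge\frac14-(d+2)\eta$, and hence $\chi'(-\frac14)\le-1+4(d+2)\eta$.

The increment of $\chi'$ is thus at least $1-O(\eta)$ on $[-\frac14,\frac14]$, and at most $24\eta$ on $[\frac14,\frac34]$. For small $\eta$ this contradicts balance. If $i>j$, use the indices $i$, $i+1$ and $j$, and reverse the signs of $\xi$, $x$ and $y$; the same three inequalities result. So there are no critical pairs, and Theorem 3.2 gives the first assertion.

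Now suppose that $\psi$ is not balanced. After replacing $\psi(\xi)$ by $\psi(-\xi)$ if necessary, we claim that for each $\eta>0$ there are points $\xi_1>\xi_2\ge\xi_3$ and subgradients $\mu_1\ge\mu_2>\mu_3$ at these points with

$$\xi_2-\xi_3\le\eta(\xi_1-\xi_2),\qquad\mu_1-\mu_2\le\eta(\mu_2-\mu_3).\tag{5.3}$$

If $\psi$ has a kink, place $\xi_2=\xi_3$ there. Take the right and left derivatives as $\mu_2$ and $\mu_3$, and let $\xi_1$ decrease to $\xi_2$.

Otherwise, put $N=\lceil1/\eta\rceil$. Up to the reflection, there are $x$ and $\theta>0$ with

$$\psi'(x)-\psi'(x-\theta)>(1+1/\eta)^N\big(\psi'(x+\theta)-\psi'(x)\big).$$

The numbers $\omega_k=\psi'(x+\theta)-\psi'(x-k\theta/N)$ then satisfy $\omega_{k+1}>(1+1/\eta)\omega_k$ for some $0\le k<N$. The points $x+\theta$, $x-k\theta/N$ and $x-(k+1)\theta/N$ satisfy (5.3). This proves the claim.

Take the point of the graph over $(\xi_1,\xi_2,\dots,\xi_2,\xi_3)$, and the supporting inequality with slope $(\mu_1,\mu_2,\dots,\mu_2,\mu_3)$. Here $s=0$, so $(1,d-1)$ is critical. Its size is $d$, which is the largest possible. ∎

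COROLLARY 5.2. *For every rational $p\in(1,\infty)$, the Schatten norm $\|\lambda(X)\|_p$ is SOCP representable on $\mathbb S^d$ and on $\mathbb R^{m\times d}$. For $p=1$ and $p=\infty$, and $m\ge d\ge2$, its order is $d$ on $\mathbb S^d$ and $\min(d+1,m)$ on $\mathbb R^{m\times d}$.*

*Proof.* For rational $p>1$, the function $|x|^p$ is semialgebraic. To check balance we may take $\theta=1$, by homogeneity. The ratio of the two increments is then positive and continuous in $x$, and tends to 1 as $|x|\to\infty$. So Theorem 5.1 applies, and the unit ball is a section of the epigraph of $\Psi$.

For $p=1$, the diagonal section of the unit ball is a polytope. Take $x=(1,0,\dots,0)$ and $c=1$. In the rectangular case, $y=(1,\dots,1)$ shows that $(1,d)$ is critical. In the symmetric case with $d\ge3$, $y=(1,\dots,1,-1)$ shows that $(1,d-1)$ is critical. These pairs have the largest possible sizes, $\min(d+1,m)$ and $d$. On $\mathbb S^2$ there are no pairs. The case $p=\infty$ follows by duality. ∎

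Consequently, for rational $1<p<\infty$, Schatten TV in any spatial dimension, structure tensor TV [8] and Hessian Schatten regularization [9] all lead to SOCPs. Each is a sum of Schatten norms of linear functions of the image. Complex images are included, since the real form of a complex matrix has the same singular values, each repeated twice. A linear blur or an $L^1$ fidelity term may be added as in [5]. So may a color version of Meyer's texture term that bounds the dual norm of a matrix field, since duality preserves the order.

Smoothness and strict convexity are not enough. The common smoothing $\psi(x)=\sqrt{1+x^2}$ of the absolute value is not balanced, because $\psi'(\theta)-\psi'(0)\to1$ while $\psi'(2\theta)-\psi'(\theta)\to0$ as $\theta\to\infty$. On $\mathbb S^d$, $d\ge3$, the penalty (5.1) that it defines still needs blocks of size $d$.

**Appendix.** Here we prove Lemma 3.3. We need an elementary fact about quadratic forms.

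Lemma A.1. *Let $E'$ be a proper subspace of a Euclidean space $E$, and let finitely many positive definite matrices on $E$ be given. There are finitely many vectors $\beta_\nu\in E\setminus E'$ with the following property. For each given matrix $M_0$, there are linear functionals $c_\nu$ such that $c_\nu(M_0)>0$ and $M=\sum_\nu c_\nu(M)\beta_\nu\beta_\nu^\top$ for every symmetric $M$.*

*Proof.* The convex cone generated by all $\beta\beta^\top$ with $\beta\notin E'$ is dense in the positive semidefinite cone. It therefore contains every positive definite matrix. Surround each $M_0$ by a full-dimensional simplex with positive definite vertices, and expand the vertices in such generators. We obtain a finitely generated cone with every $M_0$ in its interior.

An interior point is a combination of all the generators with strictly positive coefficients. The map $(c_\nu)\mapsto\sum c_\nu\beta_\nu\beta_\nu^\top$ is onto. Choose a linear right inverse that sends $M_0$ to this positive coefficient vector. ∎

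By transposition we may assume $i\le k\le l\le j$. Put $\kappa=\delta_{ij}+\varepsilon\delta_{kl}$. By Lemma 2.3, it suffices to show that $\kappa\in\mathcal C_{\rho(k,l)}$ near each point $(g_0,h_0)$ at which $\kappa$ vanishes. Let

$$L(g)=\operatorname{range}P_k(g),\quad R(h)=\operatorname{range}Q_l(h),\quad L=L(g_0),\quad R=R(h_0).$$

These spaces vary continuously, with $\dim L=k$ and $\dim R^\perp=l$. Since $\delta_{kl}(g_0,h_0)=0$, (2.4) gives $L\subset R^\perp$. Also by (2.4),

$$\kappa=\langle P_i,Q'\rangle+\langle P_k-P_i,Q''\rangle,\qquad Q'=Q_j+\varepsilon Q_l,\quad Q''=\varepsilon Q_l.$$

Both $Q'(h)$ and $Q''(h)$ are positive semidefinite with range $R(h)$.

*Expansion in the second variable.* For $h$ near $h_0$, the orthogonal projection onto $R$ maps $R(h)$ bijectively onto $R$. For $\beta\in R$, let $w_\beta(h)\in R(h)$ be the vector that projects to $\beta$.

Apply Lemma A.1 on $R$ to $Q'(h_0)$ and $Q''(h_0)$. The proper subspace to be avoided is arbitrary for now. Expand the compressions of $Q'(h)$ and $Q''(h)$ to $R$, and lift back to $R(h)$. This gives

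$$Q'(h)=\sum_\beta c'_\beta(h)\,w_\beta(h)w_\beta(h)^\top,\qquad Q''(h)=\sum_\beta c''_\beta(h)\,w_\beta(h)w_\beta(h)^\top.$$

The sums are finite, and the coefficients are continuous and positive at $h_0$. Hence

$$\kappa=\sum_\beta w_\beta(h)^\top M_\beta(g,h)\,w_\beta(h),\qquad M_\beta=c'_\beta(h)P_i(g)+c''_\beta(h)\big(P_k(g)-P_i(g)\big).\tag{A.1}$$

The range of $M_\beta(g,h)$ lies in $L(g)$, and $M_\beta(g_0,h_0)$ is positive definite on $L$.

*Expansion in the first variable.* Fix $\beta$, and choose a linear complement $T$ of $L$ in $R^\perp$. It may depend on $\beta$, and its dimension is $l-k$. Let $\Pi$ be the projection onto $L$ along $T\oplus R$. For $g$ near $g_0$, it maps $L(g)$ bijectively onto $L$. For $\alpha\in L$, let $v_\alpha(g)\in L(g)$ be the vector that projects to $\alpha$.

Apply Lemma A.1 on $L$ to $M_\beta(g_0,h_0)$. Expand $\Pi M_\beta(g,h)\Pi^\top$, and lift back to $L(g)$. This gives a finite sum

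$$M_\beta(g,h)=\sum_\alpha c_{\alpha\beta}(g,h)\,v_\alpha(g)v_\alpha(g)^\top.$$

Each $c_{\alpha\beta}$ is a fixed linear functional of $M_\beta(g,h)$. By (A.1) it is a kernel of finite rank with continuous factors, and it is positive at $(g_0,h_0)$. By Lemma 2.3(a), it lies in $\mathcal C_1$ near that point. We now have

$$\kappa=\sum_{\alpha,\beta}c_{\alpha\beta}(g,h)\,\langle v_\alpha(g),w_\beta(h)\rangle^2 .$$

It remains to show that each kernel $\langle v_\alpha(g),w_\beta(h)\rangle$ has rank at most $\rho(k,l)$.

*The rank.* Write $v_\alpha(g)=\alpha+v'(g)+v''(g)$ with $v'\in T$ and $v''\in R$. Write $w_\beta(h)=\beta+w'(h)$ with $w'\in R^\perp$. Since $L$ and $T$ are orthogonal to $R$,

$$\langle v_\alpha(g),w_\beta(h)\rangle=\langle\alpha,w'(h)\rangle+\langle v''(g),\beta\rangle+\langle v'(g),w'(h)\rangle.\tag{A.2}$$

The first term depends only on $h$, and the second only on $g$. The third has rank at most $\dim T$. The total rank is at most $l-k+2$. This equals $\rho(k,l)$, except in the rectangular case with $k<l=d=m$.

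In that case we save one more dimension. Let $\Sigma=\operatorname{Diag}(I_d,-I_d)$, and let $Y=h\cdot E_d$, which is an orthogonal matrix. Then

$$R(h)=\{(Y\xi;-\xi):\xi\in\mathbb R^d\},\qquad R(h)^\perp=\Sigma R(h).$$

The quadratic form $\langle\Sigma w,w\rangle$ vanishes on both spaces. Since $k<d$, the space $\Sigma L$ is a proper subspace of $R$. In the first expansion, choose every $\beta$ outside $\Sigma L$. Then $\Sigma\beta\in R^\perp\setminus L$, so in the second expansion we can choose $T$ to contain $\Sigma\beta$. Now

$$0=\langle\Sigma w_\beta(h),w_\beta(h)\rangle=2\langle\Sigma\beta,w'(h)\rangle.$$

Thus $w'(h)$ is orthogonal to a fixed nonzero vector of $T$. The third term of (A.2) therefore has rank at most $l-k-1$, and the total rank is at most $l-k+1=\rho(k,l)$. This proves Lemma 3.3. ∎
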